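# Information Leakage Needed for Linear Speedup in Distributed Misspecified Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ agents that minimize a common cost whose $q$-dimensional parameter is learned from a second stochastic problem. We ask how much they must reveal about their $k$ samples each to reach the mean-squared error $\mathcal O(1/(nk))$. Messages are public, but their precision and number are unrestricted. Let $\sigma^2$ be the noise variance, and assume $q\ge\ln n$ and $k\ge\sigma^2$. We construct a known cost function with a *scalar* decision on which every algorithm that leaks at most $J$ nats per agent has worst-case error $\Omega(\sigma^2/(kn_q))$, where $n_d=\max\{1,n\min\{1,J/d\}\}$. In a large network, linear speedup thus requires a constant fraction of the agents to leak $\Omega(q)$ nats each, as if they had to estimate the whole parameter. For scalar decisions and $nJ\ge q$, a masked coupled gradient method matches this bound on all smooth strongly convex problems with Lipschitz coupling and bounded variance, up to an exponentially small term. For Gaussian mean learning with a known coupling that has $s\le k$ bounded derivatives, the minimax error is of exact order $\sigma^2/(kn_1)+(\sigma^2/(kn_q))^s$. The lower bound applies in particular to fully interactive locally private algorithms.

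## 1. Introduction

In distributed optimization, agents cooperate by exchanging messages while their data remain local. The main statistical benefit is linear speedup: $n$ agents with $k$ samples each do as well as one agent with $nk$ samples [4].

In a misspecified problem, the cost also depends on a parameter that has to be learned. This parameter is often much larger than the decision, as with a covariance matrix and a portfolio. The coupled distributed stochastic approximation (CDSA) algorithm of Yang and Lei [1] has each agent announce its whole parameter estimate at every step. Its error bound has leading order $1/(nk)$ and does not involve the dimension of the parameter.

Only the decision is wanted, so one may hope to keep this rate while disclosing far less. This paper determines how far that is possible.

### 1.1. Problem Formulation

As in [1], the computational and learning problems are
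$$
x_*=\arg\min_{x\in\mathbb R^p}\frac1n\sum_{i=1}^n f_i(x,\theta_*),\qquad 
\theta_*=\arg\min_{\theta\in\mathbb R^q}\frac1n\sum_{i=1}^n h_i(\theta). \tag{1}
$$
Agent $i$ may request $k$ stochastic gradients of $f_i$ in $x$ and $k$ of $h_i$, at points of its choice. They are generated from samples $S_i=(\xi_i(t),\zeta_i(t))_{t\le k}$, all mutually independent.

An *algorithm* consists of finitely many messages with values in standard Borel spaces. Each message is a measurable function of the sender's oracle answers, its private random seed and the earlier messages. The private seeds are independent. The *transcript* $\Pi$ lists all messages and any public random seed. Finally, agent $i$ computes $\hat x_i$ from $\Pi$ and its own information. The error is
$$\mathrm{MSE}=\frac1n\sum_{i=1}^n\mathbb E\|\hat x_i-x_*\|^2 .$$
This model contains CDSA on every graph.

On a given instance, the *leakage* of agent $i$ and the *exposure* of the algorithm are
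$$
I_i=I(S_i;\Pi),\qquad \mathrm{Ex}=\sum_{i=1}^n\min\{1,I_i/q\}, \tag{2}
$$
where $I(\cdot\,;\cdot)$ is mutual information in nats. Leakage is what an observer of all links learns about an agent's samples beyond their distribution. Bandwidth limits and differential privacy both bound it (Section 5). Secret channels are excluded, since they would allow secure multiparty computation [22].

### 1.2. Prior Work

*Misspecified optimization.* Jiang and Shanbhag [2] analyzed coupled stochastic approximation, and Kannan, Nedić and Shanbhag [3] gave a distributed version. Yang and Lei [1] adapted the analysis of [4] and obtained the transient time $\mathcal O(n/(1-\rho_w)^2)$, where $1-\rho_w$ is the spectral gap. These works do not restrict the messages. We take only the order $1/(nk)$ from [1] as a benchmark. Its leading constant should also involve the learning noise, because the proof applies the contraction toward $x_*$ at the current parameter estimate instead of at $\theta_*$.

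*Estimating the whole parameter.* Lower bounds for Gaussian mean estimation are known under bit constraints [5, 6], mutual information constraints [7] and local privacy [8]. Bit lower bounds for optimization [9] likewise grow with the dimension of the output. They leave open whether a scalar output can be found without learning the parameter.

*Estimating one number.* With centralized data, optimal rates for smooth functionals were found by Ibragimov, Nemirovski and Khasminskii [10], Nemirovski [11], and Koltchinskii and Zhilova [12]. We borrow their signed bump functions and the Taylor correction around a pilot estimate. Under information constraints, results exist for particular tasks, such as signal detection [13] and private estimation of entropy and power sums [14]. In our normalization, the squared public-coin detection threshold of [13] is $\mathcal O(\sigma^2/(nk))$ even with one bit per agent. It therefore gives no obstacle to linear speedup.

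*Unpredictability given a transcript.* McGregor et al. [15] proved two-party privacy lower bounds by using the independence of the inputs given the transcript together with a randomness extractor. It is also well known that a random function extracts from every source in a small family; see [16]. Our construction follows this general plan.

### 1.3. Gaps and Motivation

The decision depends on the parameter through a function that the algorithm may know and exploit. If that function is linear and the parameter is a mean, each agent need only publish one noisy projection. To our knowledge, three questions remain open:

1. Does a comparable shortcut exist for every Lipschitz coupling?
2. What is the best error for a given leakage?
3. How does further smoothness change the answer?

The hard function must be chosen *before* the algorithm. Since messages have unlimited length and number, one cannot do this by counting algorithms.

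### 1.4. Outline and Contributions

| Work | Target | Restriction on messages | Interactive | Lower bound |
|---|---|---|---|---|
| [1, 3] | decision | none | yes | no |
| [5, 6, 8] | whole parameter | bits or privacy | yes | yes |
| [10–12] | smooth scalar function | centralized data | – | yes |
| [13] | detection | bits | no | yes |
| This paper | scalar decision, smooth coupling | leakage | yes | yes |

(1) For $q\ge\ln n$ and $k\ge\sigma^2$, we construct a known coupling with $s$ bounded derivatives on which exposure $m\ge1$ forces error $\Omega((\sigma^2/(mk))^s)$ (Theorem 4.1). The key step extends any algorithm by one round. After this round, most posterior densities lie in one fixed class of small Rademacher complexity.

(2) We give matching algorithms. One covers heterogeneous smooth strongly convex problems with Lipschitz coupling and bounded variance. It is optimal for $p=1$ and $nJ\ge q$, up to an exponentially small term (Theorem 4.2). The other gives the exact order for Gaussian mean learning at every smoothness $s\le k$ and every budget (Theorem 4.3).

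(3) Under the conditions in (1), we deduce lower bounds on the transient time and on the error of locally private algorithms (Sections 4.3 and 5).

We do not optimize constants, and the one in Theorem 4.1 is extremely small. The hard coupling is obtained by a probabilistic argument and depends on $k$ and $m$.

Section 2 gives the algorithm and assumptions. Section 3 states the auxiliary results, whose proofs are in the appendices. Section 4 proves the main results, and Section 5 treats two examples.

**Notation.** $\|\cdot\|$ is the Euclidean norm, or the operator norm of a multilinear form. We write $\gamma_\theta=N(\theta,\mathrm{Id}_q)$ and $\ell_\theta(y)=e^{\theta\cdot y-\|\theta\|^2/2}=d\gamma_\theta/d\gamma_0$. Positive constants $c_s,C_s$ depend only on $s$. For a budget $J>0$, put $n_d=\max\{1,n\min\{1,J/d\}\}$.

## 2. Algorithm and Assumptions

### 2.1. Algorithm Set Up

The following variant of CDSA uses growing batches and adds Gaussian noise to each message. With the constants of Section 2.2, put
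$$
\kappa=\max\Big\{\frac{L_x}{\mu_x},\frac{L_h}{\mu_h}\Big\},\quad \lambda=1-\frac1{4\kappa},\quad R=\lfloor k/2\rfloor,\quad w_r=(1-\lambda)\lambda^{R-r},\quad b_r=\lceil kw_r/2\rceil .
$$

**Algorithm 1 (masked coupled stochastic approximation).** Start from a common point $(x(0),\theta(0))$. For $r=1,\dots,R$:

1. Agent $i$ averages $b_r$ new stochastic gradients of $f_i$ at $(x(r-1),\theta(r-1))$. It adds independent $N(0,\sigma_x^2/(b_rw_rJ))$ noise to each coordinate and posts the result $g_i$.
2. It does the same for $h_i$ at $\theta(r-1)$, with $\sigma_\theta$ in place of $\sigma_x$, and posts $\phi_i$.
3. All agents set $x(r)=x(r-1)-\frac1{nL_x}\sum_i g_i$ and $\theta(r)=\theta(r-1)-\frac1{nL_h}\sum_i\phi_i$.

The output is $x(R)$. On a connected graph the messages can be relayed, which adds no leakage.

### 2.2. Assumptions

**Assumption 1.** Each $f_i(\cdot,\theta)$ is $\mu_x$-strongly convex and $L_x$-smooth. Each $\nabla_xf_i(x,\cdot)$ is $L_\theta$-Lipschitz. Each $h_i$ is $\mu_h$-strongly convex and $L_h$-smooth.

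**Assumption 2.** The two stochastic gradients are unbiased, with variances at most $\sigma_x^2>0$ and $\sigma_\theta^2>0$.

These are the conditions of [1] with bounded variance. That paper also displays a monotonicity inequality pairing a vector of $\mathbb R^p$ with one of $\mathbb R^q$. It has no meaning for $p\ne q$, and we omit it, as does [2].

Our lower bounds use the following instances. For an integer $s\ge1$, let $\Psi_s$ consist of the $C^s$ functions $\psi:\mathbb R^q\to\mathbb R$ with $\|D^j\psi\|\le1$ everywhere for $1\le j\le s$. The *Gaussian family with coupling* $\psi$ has $p=1$ and
$$
f_i(x,\theta)=\tfrac12(x-\beta-\psi(\theta))^2,\qquad h_i(\theta)=\tfrac12\|\theta-\theta_*\|^2 . \tag{3}
$$
Its stochastic gradients are $x-\psi(\theta)-(\beta+\xi)$ and $\theta-(\theta_*+\zeta)$, where $\xi\sim N(0,\sigma^2)$ and $\zeta\sim N(0,\sigma^2\mathrm{Id}_q/q)$. The algorithm knows $\psi$, and only $(\beta,\theta_*)$ is unknown.

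Here $x_*=\beta+\psi(\theta_*)$, the agents are identical, and all constants in Assumption 1 equal $1$. The oracles are equivalent to observing $\beta+\xi_i(t)$ and $\theta_*+\zeta_i(t)$. We write $\tau^2=\sigma^2/k$.

We use four standard facts.

**Lemma 2.1.**

(a) [18, Ch. 4] If $g$ is nonnegative or $P$-integrable, then $\mathbb E_Pg\le \mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^g$.

(b) [18, Ch. 5] For smooth $g>0$ with $\int g\,d\gamma_0=1$, we have $\int g\ln g\,d\gamma_0\le\frac12\int\|\nabla g\|^2/g\,d\gamma_0$.

(c) [19, Lemmas 26.2 and 26.9] For a uniformly bounded class $\mathcal F$, points $v_1,\dots,v_N$ and independent uniform signs $\epsilon_j$, let $\mathfrak R(\mathcal F)=\mathbb E_\epsilon\sup_{F\in\mathcal F}\frac1N\sum_j\epsilon_jF(v_j)$. Composing with an $L$-Lipschitz real function multiplies $\mathfrak R$ by at most $L$. If the $v_j$ are independent with law $U$, then
$$\mathbb E\sup_{F\in\mathcal F}\Big[\int F\,dU-\frac1N\sum_jF(v_j)\Big]\le2\,\mathbb E\,\mathfrak R(\mathcal F).$$

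(d) [20, Lemma 10] On a $\mu$-strongly convex, $L$-smooth function, a gradient step of size $1/L$ multiplies the distance to the minimizer by at most $1-\mu/L$.

## 3. Auxiliary Results

### 3.1. Preliminary Bounds

Call an agent's samples and seed its *private state*.

**Lemma 3.1.** Fix an algorithm and an instance.

(a) Given any initial part of the transcript, the private states are independent. Hence only the messages of agent $i$ contribute to the chain-rule expansion of $I_i$.

(b) Suppose that the messages of agent $i$ are $G_r+N(0,v_r\mathrm{Id})$, with fresh noise. If $G'_r$ depends only on the instance and the earlier messages, then $I_i\le\sum_r\mathbb E\|G_r-G'_r\|^2/(2v_r)$.

**Lemma 3.2.** Let $Z$ have law $P$ on $\mathbb R^q$, and let $D=\mathrm{KL}(P\|\gamma_0)<\infty$. Then $\|\mathbb EZ\|^2\le2D$ and $\mathbb E\|Z\|^2\le4D+2q$. If $\gamma_0(A)\le e^{-6q}$, then also
$$\mathbb E\big[(q+\|Z\|^2/8)\mathbf 1_{Z\in A}\big]\le D+e^{-q}.$$

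### 3.2. Supporting Lemmas

In the *normalized model*, the sample of agent $i$ is a single observed vector $Y_i=\theta+Z_i$, with independent $Z_i\sim\gamma_0$. The laws of the seeds do not depend on $\theta$. We write $\mathbb P_\theta$, $I_i(\theta)$ and $\mathrm{Ex}(\theta)$ for the law, leakage and exposure at $\theta$.

**Lemma 3.3.** Let $T$ be a transcript in the normalized model. The density of its law under $\mathbb P_\theta$ with respect to its law under $\mathbb P_0$ is
$$\Lambda_T(\theta)=\prod_{i=1}^n\mathbb E_0[\ell_\theta(Y_i)\mid T].$$
Almost surely, this is positive and smooth in $\theta$. Moreover,
$$
\mathcal I_T(\theta):=\mathbb E_\theta\|\nabla\ln\Lambda_T(\theta)\|^2=\sum_{i=1}^n\mathbb E_\theta\big\|\mathbb E_\theta[Z_i\mid T]\big\|^2 . \tag{4}
$$

Bounds on this Fisher information in terms of bits or leakage appear in [6, 7]. We also need to control the shape of the factors. Let $\mathcal U$ be the class of functions
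$$u(\theta)=\int\ell_\theta\, g\,d\gamma_0,\qquad\text{where } 0\le g\le e^{13q}\text{ and }\int g\,d\gamma_0=1 .$$

**Lemma 3.4.** Let $q\ge\ln n$. Any algorithm in the normalized model can be extended by one round in which each agent either posts $Y_i$ or stays silent, so that the new transcript $T$ has two properties.

(a) Almost surely, $\displaystyle\Lambda_T(\theta)=\prod_{i\text{ posts}}\ell_\theta(Y_i)\prod_{i\text{ silent}}u_i(\theta)$, with $u_i\in\mathcal U$ depending on $T$.

(b) For $\|\theta\|^2\le q$, we have $\mathcal I_T(\theta)\le48(q\,\mathrm{Ex}(\theta)+1)$, where $\mathrm{Ex}$ is the exposure of the original algorithm.

### 3.3. Uniform Bound

Fix $m\ge1$, and put
$$a=\frac1{12\sqrt m},\qquad H=e^{144q},\qquad V=400nqH .$$
Let $U$ be the uniform law on the cube $[-a,a]^q$. Let $\mathcal F$ consist of the functions on this cube of the form
$$
F(\theta)=\min\Big\{H,\ \exp\Big(z_0+z\cdot\theta-\frac h2\|\theta\|^2+\sum_{i=1}^n\ln u_i(\theta)\Big)\Big\}, \tag{5}
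$$
where $|z_0|\le2qV$, $a\|z\|_\infty\le V$, $0\le h\le n$ and $u_i\in\mathcal U$. This class does not depend on any algorithm.

**Lemma 3.5.** Let $q\ge\ln n$, and suppose that $\mathrm{Ex}(\theta)\le2m$ throughout the cube. Take $T$ from Lemma 3.4. Let $\bar Q$ be its law when $\theta\sim U$, and let $r_T=\Lambda_T/\int\Lambda_T\,dU$ be the posterior density. With $\bar Q$-probability at least $15/16$,
$$\min\{r_T,H\}\in\mathcal F\qquad\text{and}\qquad\int\min\{r_T,H\}\,dU\ge\frac{15}{16}.$$

**Lemma 3.6.** If $q\ge\ln n$, then $\mathfrak R(\mathcal F)\le e^{300q}/\sqrt N$ for any $N$ points of the cube.

## 4. Main Results

### 4.1. Lower Bound

We first construct two well-separated sets of parameters that no algorithm of small exposure can distinguish.

**Proposition 4.1.** There is an absolute constant $c_0\in(0,1)$ with the following property. Let $q\ge\ln n$ and $m\ge1$. There are disjoint finite sets $\Theta_+,\Theta_-\subset[-a,a]^q$ of equal size such that:

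(a) Distinct points of $\Theta_+\cup\Theta_-$ are at distance at least $c_0\sqrt{q/m}$.

(b) Consider any algorithm in the normalized model with $\mathrm{Ex}(\theta)\le2m$ throughout the cube. If $\theta$ is uniform on $\Theta_+\cup\Theta_-$, every guess of its set from the transcript is wrong with probability at least $3/8$.

*Proof.* Let $N=\lceil e^{610q}\rceil$, and form each set from $N$ independent draws from $U$. Define
$$\Delta_\pm=\sup_{F\in\mathcal F}\Big[\int F\,dU-\frac1N\sum_{v\in\Theta_\pm}F(v)\Big].$$
These variables are measurable, because $\mathcal F$ is separable in the uniform norm. They are nonnegative, because $1\in\mathcal F$. Lemmas 2.1(c) and 3.6 give $\mathbb E\Delta_\pm\le2e^{-5}<1/64$. So each exceeds $1/16$ with probability less than $1/4$.

The unit ball has volume at most $(2\pi e/q)^{q/2}$. Two independent draws are therefore within distance $\delta_0$ with probability at most $(3\delta_0/(a\sqrt q))^q$. Take $\delta_0=e^{-1220}a\sqrt q/96$. There are at most $8e^{1220q}$ pairs, so some pair is this close with probability at most $8\cdot32^{-q}\le1/4$.

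We can thus fix sets that satisfy (a) and $\Delta_\pm\le1/16$.

Now take any algorithm as in (b), and extend its transcript to $T$. When $\theta$ is uniform on $\Theta_\pm$, the law of $T$ has density
$$p_\pm(T)=\frac1N\sum_{v\in\Theta_\pm}r_T(v)$$
with respect to $\bar Q$. On the event of Lemma 3.5,
$$p_\pm(T)\ge\frac1N\sum_{v\in\Theta_\pm}\min\{r_T(v),H\}\ge\frac{15}{16}-\Delta_\pm\ge\frac78 .$$
Every guess based on $T$ is therefore wrong with probability at least
$$\frac12\int\min\{p_+,p_-\}\,d\bar Q\ge\frac12\cdot\frac{15}{16}\cdot\frac78>\frac38 .\qquad\square$$

**Theorem 4.1.** Let $s\ge1$ be an integer, $q\ge\ln n$, $k\ge\sigma^2$ and $m\ge1$. There is a coupling $\psi\in\Psi_s$ with the following property. If an algorithm has exposure at most $m$ on all instances (3) with $\beta=0$ and $\|\theta_*\|\le\tau$, then on one of these instances
$$\mathrm{MSE}\ge c_s\Big(\frac{\sigma^2}{mk}\Big)^s .$$

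*Proof.* Multiply the sets of Proposition 4.1 by $\tau/\sqrt q$. They now lie in the ball of radius $\tau$, and their points are separated by $\delta=c_0\tau/\sqrt m\le1$.

Fix a smooth function $\chi$ with $\chi(0)=1$ and $\chi(t)=0$ for $t\ge1/5$. On the support of $y\mapsto\chi(\|y\|^2)$, the first two derivatives of $\|y\|^2$ have norm at most $2$, and the others vanish. By the chain rule, the first $s$ derivatives of $\chi(\|y\|^2)$ are bounded by some $C_s$ independent of $q$. Define
$$
\psi(\theta)=\frac{\delta^s}{C_s}\Big[\sum_{v\in\Theta_+}\chi\Big(\frac{\|\theta-v\|^2}{\delta^2}\Big)-\sum_{v\in\Theta_-}\chi\Big(\frac{\|\theta-v\|^2}{\delta^2}\Big)\Big].
$$
The supports are disjoint, so $\|D^j\psi\|\le\delta^{s-j}\le1$ for $1\le j\le s$. For $\theta_*\in\Theta_\pm$ we have $x_*=\pm\delta^s/C_s$.

Let $Y_i$ be $\sqrt q/\tau$ times the mean of the observations $\theta_*+\zeta_i(t)$. The deviations from this mean and the variables $\xi_i(t)$ are independent of $Y_i$, with a law that does not depend on $\theta_*$. We may treat them as part of the seed. This gives an algorithm in the normalized model. Its exposure is at most $m$, since $I(Y_i;\Pi)\le I(S_i;\Pi)$.

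Fix an agent $j$, and let it post $\hat x_j$. By Lemma 3.1(a), the other leakages do not change, so the exposure is now at most $m+1\le2m$. Draw $\theta_*$ uniformly from $\Theta_+\cup\Theta_-$. By Proposition 4.1, guessing from the sign of $\hat x_j$ fails with probability at least $3/8$. Hence
$$\mathbb E(\hat x_j-x_*)^2\ge\frac{3\delta^{2s}}{8C_s^2}.$$
The prior is the same for all $j$. Averaging over $j$ and taking the worst $\theta_*$ proves the theorem. $\square$

### 4.2. Rate Estimate

**Theorem 4.2.** Let Assumptions 1 and 2 hold, with $k\ge2$ and $J>0$. Algorithm 1 uses at most $k$ samples of each oracle per agent, has $I_i\le J$ for all $i$, and satisfies
$$
\mathrm{MSE}\le C\,\frac{\sigma_x^2(1+p/J)+\sigma_\theta^2(1+q/J)}{nk}+Ce^{-k/(3\kappa)}\big(\|x(0)-x_*\|^2+\|\theta(0)-\theta_*\|^2\big).
$$
The constant $C$ depends only on the constants in Assumption 1.

*Proof.* Since $\sum_rw_r\le1$, we have $\sum_rb_r\le k/2+R\le k$. Apply Lemma 3.1(b) with the exact local gradients as $G'_r$. Each of an agent's two messages in round $r$ contributes at most $w_rJ/2$, so $I_i\le J$.

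Put $N_x^2=2\sigma_x^2(1+p/J)/(nk)$ and $N_\theta^2=2\sigma_\theta^2(1+q/J)/(nk)$. Given the past, $\frac1n\sum_i\phi_i$ is unbiased, with variance at most
$$\frac{\sigma_\theta^2}{nb_r}\Big(1+\frac q{w_rJ}\Big)\le\frac{N_\theta^2}{w_r^2}.$$
The same holds for $\frac1n\sum_ig_i$ with $N_x$.

Let $e_r$ and $d_r$ be the root-mean-squared errors of $x(r)$ and $\theta(r)$. Apply Lemma 2.1(d) to the two objectives in (1), and use the Lipschitz condition in $\theta$. This gives
$$
d_r\le\Big(1-\frac1\kappa\Big)d_{r-1}+\frac{N_\theta}{L_hw_r},\qquad 
e_r\le\Big(1-\frac1\kappa\Big)e_{r-1}+\frac{L_\theta}{L_x}d_{r-1}+\frac{N_x}{L_xw_r}.
$$
With $\omega=1-1/(2\kappa)$ and $W_r=e_r+2\kappa L_\theta d_r/L_x$, we obtain
$$W_r\le\omega W_{r-1}+\frac{N_x+2\kappa L_\theta N_\theta/L_h}{L_xw_r}.$$
Finally, $\sum_r\omega^{R-r}/w_r\le4\kappa/(1-\omega/\lambda)\le16\kappa^2$ and $\omega^{2R}\le e^{-k/(3\kappa)}$. Unrolling the recursion and squaring proves the bound. $\square$

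A budget of $J$ per agent gives exposure at most $n_q$. If $nJ\ge q$, then $1/n_q\ge(1+q/J)/(2n)$. Under the conditions of Theorem 4.1, the term $\sigma_\theta^2(1+q/J)/(nk)$ therefore cannot be improved, even for $p=1$.

To treat all budgets and higher smoothness, define on the family (3)
$$\mathcal R_s(J)=\sup_{\psi\in\Psi_s}\ \inf_{\text{algorithms}}\ \sup_{\beta,\theta_*}\mathrm{MSE}.$$
The infimum is over algorithms with $I_i\le J$ for all $i$ and all $(\beta,\theta_*)$.

**Theorem 4.3.** Let $q\ge\ln n$, $k\ge\max\{s,\sigma^2\}$ and $J>0$. Up to factors depending only on $s$,
$$\mathcal R_s(J)\asymp\frac{\sigma^2}{kn_1}+\Big(\frac{\sigma^2}{kn_q}\Big)^s .$$

*Proof. Lower bound.* The second term is Theorem 4.1 with $m=n_q$.

For the first term, fix $\theta_*$. Estimating $\beta/\tau$ is then the normalized model in dimension one. Let agent $j$ post its output, and call the resulting transcript $T$. By (4) and Lemma 3.2, we have $\mathcal I_T\le1+n\min\{1,2J\}\le3n_1$. For $\Delta=1/(2\sqrt{n_1})$, Minkowski's inequality gives
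$$\big\|\sqrt{\Lambda_T(\Delta)}-\sqrt{\Lambda_T(0)}\big\|_{L^2(\mathbb P_0)}\le\frac12\int_0^\Delta\sqrt{\mathcal I_T(t)}\,dt<\frac12 .$$
The laws of $T$ for $\beta=0$ and $\beta=\tau\Delta$ are thus within total variation distance $1/2$. Under the uniform prior on these two values, agent $j$ has error at least $\frac14(\tau\Delta/2)^2=\tau^2/(64n_1)$. This holds for every $j$.

*Upper bound.* Agent $i$ splits its learning observations into $s$ groups of size $\lfloor k/s\rfloor$, with means $X_i^0,\dots,X_i^{s-1}$. Each mean has mean-squared error at most $2s\tau^2$.

If $nJ\ge q$, each agent posts $X_i^0+N(0,(2s\tau^2/J)\mathrm{Id})$ and takes the average of the posts as its pilot $P_i$. Otherwise it posts nothing and takes $P_i=X_i^0$. This stage leaks at most $J/2$, by Lemma 3.1(b) with $G'=\theta_*$. In both cases $P_i-\theta_*$ is a centered Gaussian vector with second moment at most $4s\tau^2/n_q$. Consequently,
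$$\mathbb E\|P_i-\theta_*\|^{2s}\le C_s(\tau^2/n_q)^s .$$

Let $\hat\beta_i$ be the mean of the observations $\beta+\xi_i(t)$, and put
$$
M_i=\hat\beta_i+\psi(P_i)+\sum_{j=1}^{s-1}\frac1{j!}D^j\psi(P_i)\big[X_i^1-P_i,\dots,X_i^j-P_i\big].
$$
Each $X_i^l-P_i$ is a centered Gaussian vector with second moment at most $6s\tau^2$. Hölder's inequality and $\tau\le1$ give $\mathbb E(M_i-x_*)^2\le K_s\tau^2$, for a constant $K_s$ depending only on $s$.

Given all the pilots, the $M_i$ are independent. The conditional mean of $M_i$ is $\beta$ plus the Taylor polynomial of $\psi$ of degree $s-1$ at $P_i$, evaluated at $\theta_*$. It differs from $x_*$ by at most $\|P_i-\theta_*\|^s$.

If $nJ<1$, then $n_1=1$ and agent $i$ simply outputs $M_i$. Otherwise it posts $M_i+N(0,K_s\tau^2/J)$, which leaks at most $J/2$ by Lemma 3.1(b) with $G'=x_*$. All agents output the average of these posts. Its error is at most
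$$\frac{K_s\tau^2(1+1/J)}n+C_s\Big(\frac{\tau^2}{n_q}\Big)^s\le\frac{2K_s\tau^2}{n_1}+C_s\Big(\frac{\tau^2}{n_q}\Big)^s .\qquad\square$$

### 4.3. Transient Time

For $J\ge1$ we have $n_1=n$. Under the conditions of Theorem 4.3, the ratio of the minimax error to the centralized rate is therefore
$$\frac{\mathcal R_s(J)}{\sigma^2/(nk)}\asymp1+\frac n{n_q^s}\Big(\frac{\sigma^2}k\Big)^{s-1}.$$
For $s\ge2$, the ratio is bounded exactly when $k$ is at least of order $\sigma^2(n/n_q^s)^{1/(s-1)}$. For $s=1$, the regularity assumed in [1], its order does not depend on $k$. More samples then never compensate for a small budget.

**Corollary 4.1.** Let $q\ge\ln n$, $k\ge\sigma^2$ and $A\ge1$. Put $\alpha=c_1/(2A)$, with $c_1$ from Theorem 4.1, and assume $\alpha n\ge1$. There is a $\psi\in\Psi_1$ with the following property. If an algorithm has $\mathrm{MSE}\le A\sigma^2/(nk)$ throughout the family (3), then on some instance at least $\alpha n/2$ agents leak at least $\alpha q/2$ nats each.

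*Proof.* Apply Theorem 4.1 with $m=\alpha n$. Its lower bound is $2A\sigma^2/(nk)$, so the exposure must exceed $\alpha n$ on some instance. Agents with $I_i<\alpha q/2$ contribute at most $\alpha n/2$ in total. Each other agent contributes at most $1$. $\square$

## 5. Examples

Throughout this section, $s=1$, $q\ge\ln n$ and $k\ge\sigma^2$.

### 5.1. Local Differential Privacy

Call an algorithm for (3) *$\varepsilon$-locally private* if changing all the observations of one agent changes the probability of any transcript event by a factor of at most $e^\varepsilon$. The divergence between two such transcript laws is at most $\varepsilon^2/2$ [21]. By independence of the samples and convexity of the divergence,
$$I_i\le I\big(S_i;\Pi\mid (S_j)_{j\ne i}\big)\le\varepsilon^2/2 .$$
Theorem 4.1 with $m=\max\{1,n\varepsilon^2/q\}$ gives a coupling on which every such algorithm, however interactive, has worst-case error
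$$\mathrm{MSE}\ge c_1\frac{\sigma^2}k\min\Big\{1,\frac q{n\varepsilon^2}\Big\}.$$
Fewer than $q/\varepsilon^2$ agents thus gain only a constant factor over a single agent.

A trusted center can avoid this loss on the same instances, where $\beta=0$ and $\|\theta_*\|\le\tau$. It projects each local mean onto the ball of radius $5\tau$, averages the results and applies $\psi$. One agent changes this value by at most $10\tau/n$, so adding Laplace noise of scale $10\tau/(n\varepsilon)$ makes it $\varepsilon$-private. Some projection is active with probability at most $n2^{q/2}e^{-4q}\le n^{-2}$. The error is therefore at most
$$\frac{\tau^2}n+\frac{36\tau^2}{n^2}+\frac{200\tau^2}{n^2\varepsilon^2}.$$
For $\varepsilon=1$, the local and central errors differ by a factor $\Omega(\min\{n,q\})$, although the decision is one number.

### 5.2. Limited Bandwidth

Suppose that, for each sample, every agent broadcasts one message of $b$ bits. Lemma 3.1(a) gives $I_i\le kb$. By Corollary 4.1, for $n\ge2A/c_1$ the error $A\sigma^2/(nk)$ cannot be guaranteed for every coupling unless
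$$k\ge\frac{c_1q}{4Ab}.$$
This holds even on the complete graph, where each agent hears all the others.

## 6. Conclusions

When $q\ge\ln n$ and messages are public, the disclosure of the parameter in CDSA cannot be avoided in the worst case. For Lipschitz couplings, linear speedup for a single known scalar function needs leakage of order $q$ per agent, and this much suffices. For Gaussian mean learning, further smoothness lets more samples substitute for leakage, at the rate given in Theorem 4.3.

Our upper bounds control mutual information and are not differential privacy guarantees. It remains open to find an efficiently computable hard coupling and to settle the range $q<\ln n$.

## Appendix A. Proof of Lemma 3.1

(a) Order the messages one at a time. The private states are initially independent. Given the past, the next message is a function of its sender's state alone. Conditioning on it changes only that factor of the product law, which proves independence by induction. In particular, a message from $j\ne i$ is independent of $S_i$ given the past.

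(b) Given the past, the $r$th message of agent $i$ depends on $S_i$ only through $G_r$. Its conditional mutual information with $G_r$ is at most the expected divergence of its law given $G_r$ from any reference law determined by the past. With the reference $N(G'_r,v_r\mathrm{Id})$, this is $\mathbb E\|G_r-G'_r\|^2/(2v_r)$. Sum over $r$ and use (a). $\square$

## Appendix B. Proof of Lemma 3.2

We apply Lemma 2.1(a) three times, using $\int e^{\|z\|^2/4}d\gamma_0=2^{q/2}$. The choice $g(z)=\|z\|^2/4$ gives the second-moment bound. The choice $g(z)=z\cdot\mathbb EZ$ gives $\|\mathbb EZ\|^2\le D+\|\mathbb EZ\|^2/2$. For $g(z)=(q+\|z\|^2/8)\mathbf 1_A(z)$, the Cauchy–Schwarz inequality gives
$$\ln\int e^g\,d\gamma_0\le\int_Ae^{q+\|z\|^2/8}\,d\gamma_0\le e^q\,2^{q/4}e^{-3q}\le e^{-q}.\qquad\square$$

## Appendix C. Proof of Lemma 3.3

On the space of observations and seeds, $d\mathbb P_\theta/d\mathbb P_0=\prod_i\ell_\theta(Y_i)$. Conditioning on $T$ and applying Lemma 3.1(a) gives the product formula.

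Each factor is $e^{-\|\theta\|^2/2}$ times the Laplace transform of a conditional law, and has expectation $1$. Almost surely, the transform is finite on $\mathbb Z^q$, and hence everywhere by convexity. It is therefore positive and smooth.

By Bayes' formula, the logarithmic gradient of the $i$th factor is $\mathbb E_\theta[Y_i-\theta\mid T]=\mathbb E_\theta[Z_i\mid T]$. For $i\ne j$, conditional independence gives
$$\mathbb E_\theta\big[\mathbb E_\theta[Z_i\mid T]\cdot\mathbb E_\theta[Z_j\mid T]\big]=\mathbb E_\theta[Z_i\cdot Z_j]=0 .$$
This proves (4). $\square$

## Appendix D. Proof of Lemma 3.4

*The extra round.* Fix $i$. Under $\mathbb P_0$, take the Lebesgue decomposition of the law of $(Y_i,\Pi)$ with respect to the product of its marginals. Let $\rho(y,\pi)$ be the density of the absolutely continuous part. Set $\rho=+\infty$ on a product-null set that carries the singular part. With $\eta=e^{-13q}$, define
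$$t(\pi)=\inf\{t\ge0:\gamma_0(\rho(\cdot,\pi)>t)\le\eta\},\qquad A_\pi=\{y:\rho(y,\pi)>t(\pi)\}.$$
For almost every $\pi$, the threshold $t=t(\pi)$ is finite and $\gamma_0(A_\pi)\le\eta$. If $t>0$, then also $\gamma_0(\rho(\cdot,\pi)\ge t)\ge\eta$.

Agent $i$ stays silent if $Y_i\notin A_\Pi$. Otherwise it stays silent with probability $t(\Pi)/\rho(Y_i,\Pi)$, and posts $Y_i$ with the remaining probability. This rule does not depend on $\theta$.

Given $\Pi$, the pairs formed by each agent's observation and new message are independent. So the law of $Y_i$ given $T$ is its law given $\Pi$ and the agent's own new message.

*Part (a).* If the agent posts, its factor in Lemma 3.3 is $\ell_\theta(Y_i)$. Silence has probability zero when $t=0$. When $t>0$ and the agent is silent, the conditional law of $Y_i$ under $\mathbb P_0$ has $\gamma_0$-density
$$g=\frac{\min\{\rho,t\}}{\int\min\{\rho,t\}\,d\gamma_0}\le\frac t{\eta t}=e^{13q}.$$
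The factor then belongs to $\mathcal U$.

*Part (b).* Let $\|\theta\|^2\le q$. Since $\int\ell_\theta^2\,d\gamma_0=e^{\|\theta\|^2}$, the Cauchy–Schwarz inequality gives
$$\gamma_0(A_\pi-\theta)=\gamma_\theta(A_\pi)\le(\eta e^q)^{1/2}=e^{-6q}.$$

Work under $\mathbb P_\theta$, conditionally on $\Pi=\pi$. Let $D$ be the divergence of the conditional law of $Z_i$ from $\gamma_0$, and put $D'=D+e^{-q}$. We may assume $D<\infty$. Let $B$ be the event that agent $i$ posts. It implies $Z_i\in A_\pi-\theta$, so Lemma 3.2 yields
$$\mathbb P(B)\le D'/q,\qquad\mathbb E[\|Z_i\|^2\mathbf 1_B]\le8D'.$$

If $\mathbb P(B)\le1/2$, then
$$
\mathbb E\big\|\mathbb E[Z_i\mid T]\big\|^2=\mathbb E[\|Z_i\|^2\mathbf 1_B]+\frac{\|\mathbb EZ_i-\mathbb E[Z_i\mathbf 1_B]\|^2}{1-\mathbb P(B)}\le8D'+4(2D+8D')\le48D'.
$$
If $\mathbb P(B)>1/2$, then $q<2D'$. The left side is then at most $\mathbb E\|Z_i\|^2\le4D+2q\le8D'$.

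The average of $D$ over $\pi$ is $I_i(\theta)$. Hence the $i$th term of (4) is at most $48(I_i(\theta)+e^{-q})$. By Jensen's inequality it is also at most $q$. Summing over $i$ and using $ne^{-q}\le1$ proves (b). $\square$

## Appendix E. Proof of Lemma 3.5

*The posterior is spread out.* Lemma 3.4 gives $\mathcal I_T\le48(2mq+1)\le144mq$ on the cube. We pass from Fisher information to entropy by a logarithmic Sobolev inequality, in the spirit of [17].

Let $\Phi$ be the standard normal distribution function. The law $U$ is the image of $\gamma_0$ under the coordinatewise map $y\mapsto a(2\Phi(y)-1)$, which is $a$-Lipschitz. Also, $r_T(\theta)$ is the density with respect to $\bar Q$ of the law of $T$ under $\mathbb P_\theta$. Lemma 2.1(b) therefore gives
$$
\mathbb E_{\bar Q}\int r_T\ln r_T\,dU\le\frac{a^2}2\,\mathbb E_{\bar Q}\int r_T\|\nabla\ln\Lambda_T\|^2\,dU=\frac{a^2}2\int\mathcal I_T\,dU\le\frac q2 .
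$$
By Markov's inequality, $\int r_T\ln r_T\,dU\le8q$ with probability at least $15/16$. Fix such a transcript, and write $r=r_T$. Since $r\ln r\ge-1/e$, we have $\int r(\ln r)_+\,dU\le9q$. It follows that
$$\int_{r>H}r\,dU\le\frac{9q}{144q}=\frac1{16}.$$
This proves $\int\min\{r,H\}\,dU\ge15/16$.

*The coefficients are bounded.* For $u\in\mathcal U$ and $\|\theta\|^2\le q$, Jensen's inequality gives
$$e^{13q}\ge u(\theta)\ge\Big(\int\ell_\theta^{-1}g\,d\gamma_0\Big)^{-1}\ge e^{-14q}. \tag{6}$$
By Lemma 3.4(a), we can write $\ln r(\theta)=z_0+z\cdot\theta+w(\theta)$, where
$$w(\theta)=-\frac h2\|\theta\|^2+\sum_{i\text{ silent}}\ln u_i(\theta)$$
and $h$ agents posted. By (6), $|w|\le14nq$ on the cube.

Let $G=\{1/2\le r\le H\}$. Then $\int_Gr\,dU\ge1-\frac12-\frac1{16}$, so $U(G)\ge7/(16H)$. On $G$ we have $|z_0+z\cdot\theta|\le158nq$.

If $z\ne0$, fix all coordinates of $\theta$ except one at which $|z_l|$ is largest. This shows that $U(G)\le158nq/(a\|z\|_\infty)$. The two bounds on $U(G)$ give $a\|z\|_\infty\le V$. Evaluating at a point of $G$ gives $|z_0|\le158nq+qV\le2qV$.

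Finally, take $u_i=1\in\mathcal U$ for the agents who posted. Then $\min\{r,H\}$ has the form (5). $\square$

## Appendix F. Proof of Lemma 3.6

Each density $g$ in the definition of $\mathcal U$ satisfies $\|g\|_{L^2(\gamma_0)}\le e^{13q/2}$. On the cube, $\|\ell_v\|_{L^2(\gamma_0)}\le e^{q/2}$. Hence
$$\mathfrak R(\mathcal U)\le\frac{e^{13q/2}}N\,\mathbb E_\epsilon\Big\|\sum_j\epsilon_j\ell_{v_j}\Big\|_{L^2(\gamma_0)}\le\frac{e^{7q}}{\sqrt N}.$$
By (6) and Lemma 2.1(c), the class $\{\ln u:u\in\mathcal U\}$ has complexity at most $e^{21q}/\sqrt N$.

The constant, linear and quadratic terms in (5) have complexities at most $2qV/\sqrt N$, $qV/\sqrt N$ and $nq/\sqrt N$. Complexity is subadditive over sums of classes, and $y\mapsto\min\{H,e^y\}$ is $H$-Lipschitz. Therefore
$$\mathfrak R(\mathcal F)\le\frac{H\,(3qV+nq+ne^{21q})}{\sqrt N}.$$
Since $n\le e^q$, $q^2\le e^q$ and $1200\le e^{8q}$, each term in the parentheses is at most $e^{154q}$. The numerator is thus at most $3e^{298q}\le e^{300q}$. $\square$
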